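# Sharp AUROC Bounds from Homophily in Dynamic Node Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic homophily was introduced by Ito, Koutra and Wiens to explain how well graph convolutional networks (GCNs) forecast node labels. Their multi-layer formulas, however, do not hold on every graph. We determine what the measure does guarantee, without a random graph model. On regular graphs with balanced classes and dynamic homophily at least $1-\delta$, the worst-case value of $1-\mathrm{AUROC}$ for a linear GCN of odd depth $l$ is, at large degree,
$$(1+o(1))\,\frac{2\delta}{1-(l\delta)^{2/(l+1)}}\qquad\text{as } l\delta\to0,$$
uniformly in $l$. We also find the worst case, up to absolute constants, for every degree $d\ge3$, noise level and odd depth. The upper bound extends to all undirected graphs. The guarantee vanishes at $\delta\sim(\log l)/(2l)$, and even depths admit no guarantee. Our main tool is a new inequality between one-hop and multi-hop homophily.

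## 1 INTRODUCTION

Homophily is widely used to predict whether a graph neural network (GNN) will classify nodes well. For evolving graphs, Ito et al. (2025) proposed *dynamic homophily*, which compares a node's next label with the present labels of its neighbors. Write $h^+$ and $h^-$ for its values on the two classes, and $\pm\mu$ for the feature means. Their Theorem 3.2 states that $l$ GCN layers separate the class means by $2\mu(h^++h^--1)^l$. Their Theorem 3.4 turns this into a bound on the area under the ROC curve (AUROC).

These statements put no condition on how homophily is distributed over the nodes. Their derivation, however, treats every neighborhood as a class average, and both statements fail on some graphs (Section 3.1). Analyses of block models avoid the difficulty by fixing a distribution for the graph. They do not say what a measured homophily level certifies about a given graph.

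We answer this question in the model of Ito et al., with the following contributions.

- **Optimal AUROC Bound.** We bound the AUROC at every odd depth on every undirected graph. The bound is optimal up to absolute constants for all degrees $d\ge3$ and all noise levels. Its leading constant is optimal at large degree (Theorem 3.3).

- **New Inequality for Multi-Hop Homophily.** We limit the number of nodes whose multi-hop homophily can be very small. The inequality also applies to static graphs (Theorem 3.2).

- **Limits of Dynamic Homophily.** We find the exact range of the class separation at every depth, and the threshold beyond which homophily gives no AUROC guarantee (Theorems 3.4 and 3.5).

## 2 PRELIMINARIES

This section fixes notation, recalls the network and the homophily measure, and states our extremal problem.

### 2.1 Notation

Fix a timestep $t$. The snapshot $G$ is a finite simple undirected graph on a node set $V$, with current labels $y=y_t$ and future labels $z=y_{t+1}$ in $\{\pm1\}^V$. The classes $V^\pm=\{i:z(i)=\pm1\}$ are nonempty, and $G$ is *balanced* if they have equal size.

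Node $i$ has degree $d(i)$, and $\hat{\mathcal N}(i)$ consists of $i$ and its neighbors. We write $d$ for the minimum degree and $\Phi$ for the standard normal distribution function. Throughout, $I$ and $J$ are independent and uniform on $V^+$ and $V^-$.

### 2.2 Linear GCNs and Dynamic Homophily

Mean aggregation is the matrix $P$ with $P(i,j)=1/(d(i)+1)$ for $j\in\hat{\mathcal N}(i)$ and zeros elsewhere. It is reversible with respect to the distribution $\pi(i)\propto d(i)+1$. An $l$-layer linear GCN maps features $x$ to scores $f^{(l)}=P^lx$.

The $l$-hop dynamic homophily of node $i$ is
$$h_l(i)=\sum_jP^l(i,j)\,\mathbf 1[y(j)=z(i)],$$
and we write $h=h_1$. Following Ito et al., $h^\pm$ is the average of $h$ over $V^\pm$, and the dynamic homophily is $h^D=(h^++h^-)/2$.

To cover irregular and unbalanced graphs, define the *discordance*
$$\delta(G)=\frac{\sum_i(d(i)+1)(1-h(i))}{2(d+1)\min\{|V^+|,|V^-|\}}.$$
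On balanced regular graphs, $\delta(G)=1-h^D$. In general,
$$\delta(G)\le\frac{d_{\max}+1}{d+1}\cdot\frac{\max|V^\pm|}{\min|V^\pm|}\,(1-h^D).$$

### 2.3 Our Problem Setting: The Worst Case at a Given Homophily

Let $A_l$ be the fraction of pairs in $V^+\times V^-$ that $f^{(l)}$ orders correctly, with ties counted as one half. Put $\mathrm{err}_l=1-\mathbb E[A_l]$. For $0<\delta\le1/2$, define
$$\mathcal E_d(l,\delta)=\sup\{\mathrm{err}_l:\ G\text{ balanced and }d\text{-regular},\ h^D\ge1-\delta\}.$$
Negating $z$ replaces $h^D$ by $1-h^D$ and $A_l$ by $1-A_l$. So $\mathcal E_d(l,\delta)$ is also the best *upper* bound on $\mathbb E[A_l]$ when $h^D\le\delta$. This is the form of bound that Ito et al. sought.

## 3 THEORETICAL ANALYSIS

We begin with an exact expression for the AUROC and an example showing why class averages do not suffice. We then state the homophily inequality, the AUROC bound, and the limits of that bound.

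### 3.1 Setup

**Assumptions.** The graph and both label vectors are fixed. The features $x(i)\sim N(\mu y(i),\sigma^2)$ are independent, with $\mu,\sigma>0$. We write
$$\eta=\frac{\sigma}{\mu\sqrt{2(d+1)}},\qquad g=P^l\mathbf 1_{\{y=+1\}},\qquad \gamma_l=\frac{\mathbb E f^{(l)}(I)-\mathbb E f^{(l)}(J)}{2\mu}.$$
Thus $\gamma_l=\mathbb E[g(I)-g(J)]$, and $\gamma:=\gamma_1=h^++h^--1$.

**Lemma 3.1.** *Let $l\ge1$. A pair $(i,j)\in V^+\times V^-$ is misordered with probability*
$$\Phi\Big(-\frac{g(i)-g(j)}{\eta_{ij}}\Big),\qquad\text{where}\quad \eta_{ij}=\frac{\sigma}{2\mu}\|P^l(i,\cdot)-P^l(j,\cdot)\|_2\le\eta$$
*and $0/0$ is read as $0$. Moreover, $g(i)-g(j)=h_l(i)+h_l(j)-1$, and $\mathbb E[A_l]\ge\gamma_l-\eta$.*

The proof is in Appendix A.1. The AUROC therefore depends on the whole distribution of $h_l$, as the next example illustrates.

**Example (cliques).** Take disjoint $(d+1)$-cliques, half with $y=+1$ and half with $y=-1$. Put $z=-y$ on a fraction $q$ of the cliques of each sign, and $z=y$ elsewhere. Then $h^\pm=1-q$, and at every depth
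$$\gamma_l=1-2q,\qquad \mathrm{err}_l=q+(1-2q)\Phi(-1/\eta).\tag{1}$$

For $q=3/4$ we get $\gamma_l=-1/2$ and $\mathbb E[A_l]\ge1/4$. Theorem 3.2 of Ito et al. would give $\gamma_l=(-1/2)^l$. For odd $l$, the upper bound in their Theorem 3.4 tends to $0$ as $\sigma\to0$. Both statements thus need further hypotheses, and we use neither.

### 3.2 Main Results

A union bound along a random walk shows that the mean of $1-h_l$ grows at most linearly in odd $l$. This gives a ranking error of order $l\delta$, apart from noise. But a node loses to a *typical* node of the other class only when its $h_l$ is nearly zero. Our first theorem shows that such nodes are rarer than the union bound suggests.

**Theorem 3.2.** *For every graph, all labels $y,z$, and every odd $l=2k-1$,*
$$\sum_i\pi(i)\,\min\{1,2h_l(i)\}^{1/k}\ \ge\ \sum_i\pi(i)\,h(i).\tag{2}$$
*If $z=y$, then (2) also holds for $l=2k$.*

Appendix A.2 contains the proof. The inequality charges both classes to a single budget of discordant edges. This is what yields the correct constant in our main result.

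**Theorem 3.3.** *Let $l$ be odd and $0<\delta\le1/2$. Put*
$$\rho=\min\{l\delta+\eta,\tfrac12\},\qquad \Psi=\frac{2\delta}{1-\rho^{2/(l+1)}}.$$

*(a) For every graph with $\delta(G)\le\delta$ and every $\theta\in(0,1)$,*
$$\mathrm{err}_l\le\Phi(-1/\eta)+\frac{2\delta}{1-\theta^{2/(l+1)}}+\frac{11\,l\delta\,(l\delta+\eta)}{\theta}.\tag{3}$$
*In particular, as $\rho\to0$, uniformly in all parameters,*
$$\mathrm{err}_l\le\Phi(-1/\eta)+\Big(1+O\Big(\frac{\log\log(1/\rho)}{\log(1/\rho)}\Big)\Big)\Psi.\tag{4}$$

*(b) There are absolute constants $c,C>0$ such that, for all $d\ge3$ and $\mu,\sigma>0$,*
$$c\min\{1,\Phi(-1/\eta)+\Psi\}\ \le\ \mathcal E_d(l,\delta)\ \le\ C\min\{1,\Phi(-1/\eta)+\Psi\}.$$
*The right side also bounds $\mathrm{err}_l$ for every graph in (a).*

*(c) For every $\varepsilon>0$ there is $\rho_\varepsilon>0$, depending only on $\varepsilon$, with the following property. If $l\delta\le\rho_\varepsilon$, then $|\mathcal E_d(l,\delta)/\Psi-1|\le\varepsilon$ for all sufficiently large $d$.*

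The upper bounds are proved in Appendix A.3 and the lower bounds in Appendices A.4–A.6. At large degree and small $\delta$, the theorem describes two regimes and the transition between them:

- For $l\ll\log(1/\delta)$, the worst-case error is asymptotic to $2\delta$. Additional layers cost nothing to first order.
- For $\log(1/\delta)\ll l\ll1/\delta$, it is asymptotic to $l\delta/\log(1/(l\delta))$.

The gain over the union bound is a factor of order $\min\{l,\log(1/\rho)\}$, and part (b) shows that no larger gain is possible. We next give the exact replacement for the separation formula $\gamma_l=\gamma^l$.

**Theorem 3.4.** *For $l\ge1$, the closure of the set of pairs $(\gamma,\gamma_l)$ attained by balanced regular graphs is*
$$\operatorname{conv}\{\pm(\lambda,\lambda^l):-1\le\lambda\le1\}.$$
*For odd $l\ge3$, these graphs satisfy $\gamma_l\ge\gamma^l$ whenever $\gamma\ge0$ and $(l-1)\gamma^l+l\gamma^{l-1}\ge1$. For even $l$, every value of $h^D$ can be approached with $\mathbb E[A_l]\to1$, and also with $\mathbb E[A_l]\to0$.*

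The proof appears in Appendix A.7. The formula of Ito et al. thus survives as a sharp lower bound at odd depth and high homophily. At even depth, even nearly perfect dynamic homophily guarantees nothing. Our last theorem follows odd depths beyond $l\approx1/\delta$.

**Theorem 3.5.** *Let $l$ be odd and larger than an absolute constant, and put $\tau=2l\delta$. If $2\le\tau\le\log l$, then*
$$(1-2\delta)^l\le\liminf_{d\to\infty}\big(1-\mathcal E_d(l,\delta)\big)\le\limsup_{d\to\infty}\big(1-\mathcal E_d(l,\delta)\big)\le180\,\tau e^{-\tau}.$$
*If $\tau\ge\log l+\log\log l+8$, then $\mathcal E_d(l,\delta)\to1$ as $d\to\infty$.*

Appendix A.8 gives the proof. In the first range, $(1-2\delta)^l\sim e^{-\tau}$ as $l\to\infty$. The guaranteed AUROC therefore decays like $e^{-\tau}$, up to a factor $O(\tau)$. It reaches zero at $\delta=(\log l+O(\log\log l))/(2l)$.

**Irregular Graphs.** Some dependence on the degrees, as in $\delta(G)$, is unavoidable. Take layers $0,1,2,3$ of sizes $K^6,K^4,K^4,K^5$. Join layers 0 and 1 biregularly, with degree $K$ on layer 0. Join layer 2 completely to layers 1 and 3. Put $z=+1$ everywhere and $y=+1$ exactly on layers 0 and 1, then add a disjoint copy with both labels negated.

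As $K\to\infty$, almost all nodes lie in layer 0, so $h^D\to1$. For fixed odd $l\ge3$, a walk from layer 0 ends in layer 3 with probability tending to one. Since $\eta\to0$, Lemma 3.1 gives $\mathbb E[A_l]\to0$.

## 4 DISCUSSION AND CONCLUSION

We have determined the AUROC guarantee that dynamic homophily provides for linear GCNs. The model, the measure and the question come from Ito et al. (2025).

Much of the theory of GCN depth concerns static block models (Wu et al., 2023; Vinas and Amini, 2024; Wang et al., 2024). Recently, Baranwal (2026) proved a Kesten–Stigum dichotomy for the value of depth in sparse block models. Those results describe typical samples from a distribution, whereas ours cover every graph with a given discordance. Rubin et al. (2025) bound the signal sensitivity of message passing by higher-order homophily, of which $h_l$ is a dynamic analogue, and estimate it for graph ensembles. Theorem 3.2 controls $h_l$ from one-hop information alone.

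Our methods are closest to work on random walks in sets of small conductance. The union bound is due to Spielman and Teng (2013). Oveis Gharan and Trevisan (2012) proved exponential lower bounds on the probability of staying in a set, both on average and for half of its volume. O'Donnell and Witmer (2012) treated continuous time. These bounds are related to the inequality of Blakley and Roy (1965). Averaging logarithms along a reversible walk is also an established technique (Alon et al., 2002; Sağlam, 2018).

What we add is a truncated, reweighted potential that treats two labelings and both sides of the cut together, along with the matching constructions. Theorem 3.4 is a standard spectral argument combined with the convex envelope of an odd power (Liberti and Pantelides, 2003).

Our results concern the expected AUROC, two classes and linear mean aggregation. We do not address the concentration statements of Ito et al., and we report no experiments. The exact leading constant at bounded degree remains open, as does an extension to trained nonlinear networks.

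## References

Alon, N., Hoory, S., and Linial, N. (2002). The Moore bound for irregular graphs. *Graphs and Combinatorics*, 18.

Baranwal, A. (2026). The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676.

Blakley, G. R. and Roy, P. (1965). A Hölder type inequality for symmetric matrices with nonnegative entries. *Proc. AMS*, 16.

Godsil, C. and Royle, G. (2001). *Algebraic Graph Theory*. Springer.

Ito, M., Koutra, D., and Wiens, J. (2025). Understanding GNNs and homophily in dynamic node classification. *AISTATS*, PMLR 258. arXiv:2504.20421.

Liberti, L. and Pantelides, C. C. (2003). Convex envelopes of monomials of odd degree. *J. Global Optimization*, 25.

O'Donnell, R. and Witmer, D. (2012). Markov chain methods for small-set expansion. arXiv:1204.4688.

Oveis Gharan, S. and Trevisan, L. (2012). Approximating the expansion profile and almost optimal local graph clustering. *FOCS*. arXiv:1204.2021.

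Rubin, J., Loomba, S., and Jones, N. S. (2025). Limits of message passing for node classification: How class-bottlenecks restrict signal-to-noise ratio. arXiv:2508.17822.

Sağlam, M. (2018). Near log-convexity of measured heat in (discrete) time and consequences. *FOCS*.

Spielman, D. A. and Teng, S.-H. (2013). A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. *SIAM J. Computing*, 42.

Vinas, L. and Amini, A. A. (2024). Sharp bounds for poly-GNNs and the effect of graph noise. arXiv:2407.19567.

Wang, J., Guo, Y., Yang, L., and Wang, Y. (2024). Understanding heterophily for graph neural networks. arXiv:2401.09125.

Wu, X., Chen, Z., Wang, W., and Jadbabaie, A. (2023). A non-asymptotic analysis of oversmoothing in graph neural networks. *ICLR*.

## A PROOFS OF MAIN RESULTS

### A.1 AUROC after $l$ GCN Layers

*Proof of Lemma 3.1.* The difference $f^{(l)}(i)-f^{(l)}(j)$ is Gaussian with mean $2\mu(g(i)-g(j))$ and standard deviation $2\mu\eta_{ij}$. If $\eta_{ij}=0$, the two rows coincide and the scores tie.

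Each row of $P^l$ is a probability vector with entries at most $1/(d+1)$. Two rows therefore have squared distance at most $2/(d+1)$, which gives $\eta_{ij}\le\eta$. By definition, $g(i)=h_l(i)$ and $g(j)=1-h_l(j)$.

Finally, let $u=g(i)-g(j)\le1$. If $u>0$, the pair is ordered correctly with probability at least
$$\Phi(u/\eta)\ge u-u\Phi(-u/\eta)\ge u-\eta,$$
because $\Phi(-v)\le1/v$ for $v>0$. If $u\le0$, the lower bound $u-\eta$ is trivial. Averaging over pairs gives $\mathbb E[A_l]\ge\gamma_l-\eta$. ∎

### A.2 The Multi-Hop Homophily Inequality

We follow a logarithmic potential through the layers. Every two layers increase it by at most $H=\mathbb E_\pi[h\log(1/h)]$. Terms with a factor $h=0$ are read as zero.

*Proof of Theorem 3.2.* For $c\in\{\pm1\}$ and $s\ge0$, let $F_s^c=\min\{1,2P^s\mathbf 1_{\{y=c\}}\}$. We use two facts:

1. $F_{s+1}^c\ge PF_s^c$, by concavity of $\min\{1,\cdot\}$.
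2. At each node, at least one of $F_s^+$ and $F_s^-$ equals $1$.

Draw $(U,U')$ with probability $\pi(u)P(u,u')$. This law is symmetric. Put $Y=y(U')$, and call the pair *concordant* if $z(U)=Y$. Define
$$(p,\omega)=\begin{cases}(h(U),\,1)&\text{if the pair is concordant},\\(1-h(U),\,1-h(U))&\text{otherwise.}\end{cases}$$
Both are functions of $(U,Y)$ and lie in $(0,1]$ almost surely. The number $p$ is the conditional probability, given $U$, of the observed value of $Y$. Set
$$\Lambda_s=\begin{cases}-\mathbb E[\omega\log F_s^Y(U')]&s\text{ even},\\-\mathbb E[\omega\log F_s^Y(U)]&s\text{ odd}.\end{cases}$$
The self-loops make all these logarithms finite, and $\Lambda_0=0$. Fix an odd $s$ and let $\chi=\mathbf 1[F_s^Y(U)<1]$.

*From $s-1$ to $s$.* Fact 1 gives $F_s^Y(U)\ge p\,\mathbb E[F_{s-1}^Y(U')\mid U,Y]$. Hence
$$-\log F_s^Y(U)\le\chi\log(1/p)+\mathbb E[-\log F_{s-1}^Y(U')\mid U,Y].\tag{5}$$
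When $\chi=1$, this is Jensen's inequality. When $\chi=0$, the left side is zero and the right side is nonnegative. Multiplying by $\omega$ and averaging gives
$$\Lambda_s\le\Lambda_{s-1}+\mathbb E[\chi\,\omega\log(1/p)].$$

*From $s$ to $s+1$.* Let $X=F_s^Y(U)/F_{s+1}^Y(U')$, so that $\Lambda_{s+1}-\Lambda_s=\mathbb E[\omega\log X]$. Symmetry and Fact 1 give $\mathbb E[X\mid U']\le1$.

If $\chi=0$, then $X\ge1$, so $\omega\log X\le X-1$. If $\chi=1$, the inequality $\log(X/\omega)\le X/\omega-1$ gives $\omega\log X\le X-\omega+\omega\log\omega$. Therefore
$$\Lambda_{s+1}\le\Lambda_s+\mathbb E[\chi(1-\omega+\omega\log\omega)].$$

*Combining the steps.* Adding the two estimates,
$$\Lambda_{s+1}-\Lambda_{s-1}\le\mathbb E\big[\chi\,\big(1-\omega+\omega\log(\omega/p)\big)\big].$$
The factor multiplying $\chi$ equals $\log(1/h(U))$ on concordant pairs and $h(U)$ on the others. Given $U$, these two cases have probabilities $h(U)$ and $1-h(U)$. By Fact 2, $\chi=1$ in at most one of them. The conditional expectation given $U$ is thus at most
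$$\max\{h\log(1/h),\ h(1-h)\}=h\log(1/h).$$
It follows that $\Lambda_{2j}\le jH$ for all $j\ge0$.

*Conclusion.* Apply (5) with $s=l=2k-1$. Multiply by the indicator of concordance, which is at most $\omega$, and average:
$$-\mathbb E_\pi\big[h\log\min\{1,2h_l\}\big]\le H+\Lambda_{2k-2}\le kH.\tag{6}$$
With $a=\min\{1,2h_l\}^{1/k}$, this reads $\mathbb E_\pi[h\log(a/h)]\ge0$. Since $a-h\ge h\log(a/h)$, we obtain (2).

If $z=y$, concordance has probability $h(U')$ given $U'$. For $l=2k$, the left side of (6) is then at most $\Lambda_{2k}\le kH$, and (2) follows in the same way. ∎

### A.3 Upper Bounds on the Ranking Error

Write $l=2k-1$ and $L=\log(1/\rho)$. The inequalities $\max\{1,1/u\}\le(1-e^{-u})^{-1}\le1+1/u$ give
$$\max\{2\delta,\ l\delta/L\}\le\Psi\le2\delta+2l\delta/L.\tag{7}$$
Concavity of $1-e^{-u}$ shows that, for $\theta,\theta'\in(0,1)$,
$$\frac{1-\theta^{1/k}}{1-\theta'^{1/k}}\quad\text{lies between}\quad1\quad\text{and}\quad\frac{\log\theta}{\log\theta'}.\tag{8}$$

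*Proof of Theorem 3.3(a) and the upper bounds in (b) and (c).* The definition of $\delta(G)$ implies that, for every function $\varphi\ge0$ and every $b\ge0$,
$$\mathbb E_\pi\varphi\le b\,\mathbb E_\pi(1-h)\quad\Longrightarrow\quad\mathbb E\varphi(I)+\mathbb E\varphi(J)\le2b\delta.\tag{9}$$
By Theorem 3.2, this applies to $\varphi=1-\min\{1,2h_l\}^{1/k}$ with $b=1$. Markov's inequality yields
$$\mathbb P(2h_l(I)\le\theta)+\mathbb P(2h_l(J)\le\theta)\le\frac{2\delta}{1-\theta^{1/k}}.\tag{10}$$

Next, let $X_0,\dots,X_l$ be a stationary walk and consider the sequence
$$z(X_0),\ y(X_1),\ z(X_2),\ \dots,\ y(X_l).$$
By reversibility, any two consecutive terms differ with probability $\mathbb E_\pi(1-h)$. So $u=1-h_l$ satisfies $\mathbb E_\pi u\le l\,\mathbb E_\pi(1-h)$. Put $Z=u(I)+u(J)$. By (9) and independence,
$$\mathbb EZ\le2l\delta,\qquad\mathbb E[u(I)u(J)]\le(l\delta)^2.$$

Recall that $g(I)-g(J)=1-Z$. Let $\xi=\theta/4$ and split the pairs into three cases.

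*Case 1: $Z\le1-\xi$.* The misordering probability is at most $\Phi(-(1-Z)/\eta)$. This function of $Z$ is convex on $[0,1-\xi]$, so it is at most
$$\Phi(-1/\eta)+\frac{Z}{1-\xi}\Phi(-\xi/\eta)\le\Phi(-1/\eta)+\frac{4Z\eta}{3\xi}.$$
These pairs contribute at most $\Phi(-1/\eta)+8l\delta\eta/(3\xi)$.

*Case 2: $\max\{u(I),u(J)\}>1-2\xi$.* The probability of this case is bounded by (10).

*Case 3: neither of the above.* Both $u(I)$ and $u(J)$ exceed $\xi$, and one of them exceeds $3/8$. By Markov's inequality for their product, this has probability at most $8(l\delta)^2/(3\xi)$.

Adding the three contributions proves (3), since $32/3<11$. For small $\rho$, the choice $\theta=\rho L^2$ gives (4) by (7) and (8). Letting $d\to\infty$ in (4) gives the upper bound in (c).

For (b), suppose first that $l\delta+\eta\le1/2$, and take $\theta=\sqrt\rho$. Since $L\sqrt\rho\le2/e$, we get $\mathrm{err}_l\le\Phi(-1/\eta)+11\Psi$. Otherwise $\eta>1/4$ or $l\delta>1/4$. Then $\Phi(-1/\eta)+\Psi\ge\Phi(-4)$, and the bound $\mathrm{err}_l\le1$ suffices. ∎

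### A.4 From Markov Chains to Regular Graphs

Our constructions use equitable partitions (Godsil and Royle, 2001). A *template* is a finite Markov chain $Q$, reversible with respect to a positive rational distribution $\pi$. Its states carry labels $y,z$ with $\pi(z=+1)=1/2$. Put
$$\delta(Q)=\sum_{u,v}\pi(u)Q(u,v)\mathbf 1[z(u)\ne y(v)],\qquad g_Q=Q^l\mathbf 1_{\{y=+1\}}.$$

**Lemma A.1.** *(i) Suppose that the entries of $Q$ are multiples of $1/(d+1)$ and its diagonal is positive. Then there is a balanced $d$-regular graph, partitioned into cells of relative sizes $\pi(u)$, with $\delta(G)=\delta(Q)$ and $g=g_Q(u)$ on cell $u$. The cell of an absorbing state can be taken to be a union of $(d+1)$-cliques.*

*(ii) Every template is the limit, as $d\to\infty$, of templates as in (i) with the same $\pi$ and labels. If $\delta(Q)<\delta$, then*
$$\liminf_{d\to\infty}\mathcal E_d(l,\delta)\ge4\sum_{z(u)=+1,\ z(v)=-1}\pi(u)\pi(v)\,\mathbf 1[g_Q(u)<g_Q(v)].$$

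*Proof.* (i) Choose cell sizes proportional to $\pi$ and divisible by $2(d+1)$. Give each node the labels of its state. Join distinct cells $u,v$ by a simple biregular graph with degrees $(d+1)Q(u,v)$ and $(d+1)Q(v,u)$. Such a graph exists because reversibility makes the edge counts agree and the degrees are smaller than the cell sizes.

Inside cell $u$, place a regular graph of degree $(d+1)Q(u,u)-1$, using cliques when this degree is $d$. The result is $d$-regular, and $P$ acts as $Q$ on functions that are constant on cells.

(ii) Choose positive integers $n_u$ proportional to $\pi(u)$. For $u\ne v$, set
$$Q_d(u,v)=\frac{n_v}{d+1}\Big\lfloor\frac{d\,Q(u,v)}{n_v}\Big\rfloor,$$
and put the remaining mass on the diagonal. The ratio $Q(u,v)/n_v$ is symmetric in $u$ and $v$, so $Q_d$ is reversible. Its diagonal entries are at least $1/(d+1)$, and $Q_d\to Q$. Since $\eta\to0$, Lemma 3.1 shows that every pair counted in the sum is misordered with probability tending to one. ∎

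### A.5 The Leading Constant

We drain the signal from a small set of future positive nodes. At little extra cost in discordance, we raise almost all future negative nodes just above them.

*Proof of the lower bound in Theorem 3.3(c).* Fix a rational $\varepsilon\in(0,1/10)$. Put $r=l\delta$ and $L_*=\log(1/r)$, and assume that $r$ is small in terms of $\varepsilon$ alone. Choose positive rationals $a,s$ with
$$\varepsilon r/4\le a^k\le\varepsilon r/3,\qquad(1-4\varepsilon)\delta\le(1-a)s\le(1-3\varepsilon)\delta.$$
Then
$$as\le\frac{\delta a}{1-a}\le\frac{\delta}{\log(1/a)}\le\frac{r}{L_*},\qquad s\le as+\delta\le2r.$$
Use the following five states.

| State | $T$ | $S$ | $R$ | $B^+$ | $B^-$ |
|---|---|---|---|---|---|
| $\pi$ | $as$ | $s$ | $\varepsilon$ | $\frac12-s$ | $\frac12-as-\varepsilon$ |
| $(y,z)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ | $(+,+)$ | $(-,-)$ |

The symmetric flows $\pi(u)Q(u,v)$ are $as$ between $T$ and $S$, $(1-a)s$ between $S$ and $R$, and $\varepsilon\delta$ between $B^+$ and $B^-$. All remaining probability is on the diagonal. The only discordant transitions are $S\to R$ and $B^\pm\to B^\mp$, so $\delta(Q)\le(1-\varepsilon)\delta$.

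A walk of length $2k-1$ from $S$ avoids $R$ and ends at $T$ with probability $a^k$. Reversibility gives $Q^j(R,T)\le as/\varepsilon$ for every $j$. Hence
$$g_Q(S)\le a^k+\frac{as}{\varepsilon}\le\frac{\varepsilon r}3+\frac r{\varepsilon L_*}<\varepsilon r.$$

Both switching probabilities between $B^+$ and $B^-$ lie in $[2\varepsilon\delta,4\varepsilon\delta]$. Counting walks with exactly one switch gives
$$g_Q(B^-)\ge2\varepsilon r(1-4\varepsilon r)\ge\varepsilon r.$$
Lemma A.1(ii) and (8) now yield
$$\liminf_{d\to\infty}\mathcal E_d(l,\delta)\ge2s(1-4\varepsilon)\ge\frac{(1-4\varepsilon)^2}{1+\log(4/\varepsilon)/L_*}\cdot\frac{2\delta}{1-r^{1/k}}.$$
The last factor is $\lim_{d\to\infty}\Psi$. Taking first $\varepsilon$ and then $r$ small proves the claim, uniformly in $l$. ∎

### A.6 The Lower Bound at Every Degree and Noise Level

*Proof of the lower bound in Theorem 3.3(b).* By (1), $\mathcal E_d\ge\max\{\delta,\Phi(-1/\eta)\}$. Let $\rho_0$ be a small absolute constant. We claim that
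$$\mathcal E_d(l,\delta)\ge c'\,l\delta/L\qquad\text{whenever }l\delta+\eta\le\rho_0,\tag{11}$$
for an absolute $c'>0$. Together with (7), this proves the result in that range.

Outside that range, $\mathcal E_d$ is at least an absolute constant. If $\eta\ge\rho_0/2$, this follows from (1). Otherwise, decrease $\delta$ to $\rho_0/(2l)$ and apply (11).

It remains to prove (11). We may assume $l\ge168L$, since otherwise $\mathcal E_d\ge\delta$ suffices.

*A chain with one bottleneck.* For integers $M,N\ge0$, let $\Gamma(M,N)$ be the path
$$S_M,\dots,S_0,R_0,\dots,R_{M+N},$$
where a state with index $j$ has weight $2^j$. Put $y=z=+1$ on the $S$ half and $y=z=-1$ on the $R$ half.

Let $\beta=\lfloor(d+1)/4\rfloor/(d+1)$, which lies in $[1/7,1/4]$ because $d\ge3$. Within each half, the index increases with probability $2\beta$ and decreases with probability $\beta$, whenever the target state exists. The chain moves between $S_0$ and $R_0$ with probability $\beta$ in each direction, and otherwise stays put.

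This chain is reversible with respect to the weights, and its discordance is at most $2^{-M-N}$. The stationary mass $p$ of the $S$ half satisfies
$$2^{-N-2}\le p\le\min\{2^{-N},1/2\}.$$

*Its spectral gap.* We use a weighted Hardy inequality. The unnormalized Dirichlet form is $\beta D(f)$, where
$$D(f)=(f(S_0)-f(R_0))^2+\sum_{\text{both halves}}\ \sum_{j\ge1}2^j(\nabla_jf)^2$$
and $\nabla_jf$ is the difference between indices $j$ and $j-1$. Shift $f$ so that $f(R_{M+N})=0$.

The reciprocals of the coefficients in $D$ sum to at most $3$, so Cauchy–Schwarz gives $f^2\le3D(f)$ everywhere. The $S$ half thus contributes at most $6\cdot2^MD(f)$ to the weighted sum of $f^2$. On the $R$ half, Cauchy–Schwarz gives
$$f(R_j)^2\le\frac{2^{-j/2}}{\sqrt2-1}\sum_{i>j}2^{i/2}(\nabla_if)^2,\qquad\text{so}\qquad\sum_j2^jf(R_j)^2\le\frac{D(f)}{(\sqrt2-1)^2}\le6D(f).$$
The spectral gap is therefore at least $\beta/(12\cdot2^M)\ge2^{-M}/84$. Holding probabilities are at least $1/4$, so all eigenvalues are at least $-1/2$.

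With $\zeta=\exp(-l2^{-M}/84)$, it follows that $\mathbb E_\pi(g-p)^2\le p\zeta^2$. Each half has mass at least $p$. By Markov's inequality,
$$|g-p|\le2\zeta\quad\text{on at least three quarters of the mass of each half.}\tag{12}$$

*The graph.* Choose $M$, and then $N$ with $\nu=2^{-N}$, so that
$$2^M\le\frac l{168L}<2^{M+1},\qquad\nu\le2^M\delta<2\nu.$$
Then $\zeta\le\rho^2$ and $\nu>l\delta/(672L)$.

Form a template from disjoint copies of $\Gamma(M,N+4)$ and $\Gamma(M,N)$, each of mass $1/8$. Add two absorbing states, with $y=z=+1$ and $y=z=-1$, whose masses balance the classes. The negative one has mass at least $1/4$. The discordance is at most $2^{-M}\nu\le\delta$, and Lemma A.1(i) realizes the template in degree $d$.

By (12), the positive half of $\Gamma(M,N+4)$ contains a set $S'$ of mass at least $3\nu/2048$ on which $g\le\nu/16+2\zeta$.

*Case 1: $\zeta\le\nu/32$.* Then $g\le\nu/8$ on $S'$. By (12), the negative half of $\Gamma(M,N)$ contains a set of mass at least $3/64$ on which $g\ge\nu/4-2\zeta>\nu/8$. Each pair from these two sets is misordered with probability at least $1/2$.

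*Case 2: $\zeta>\nu/32$.* If $l\delta\ge\rho/2$, then $\nu/32>\rho/(43008L)\ge\rho^2\ge\zeta$ for small $\rho_0$, a contradiction. Hence $\eta>\rho/2\ge\zeta$, and $g\le4\eta$ on $S'$.

Let $i\in S'$, and let $j$ lie in a clique of the negative absorbing state. Then $g(j)=0$. The two rows of $P^l$ have disjoint supports, and row $j$ is uniform on $d+1$ nodes, so $\eta_{ij}\ge\eta/\sqrt2$. The pair is misordered with probability at least $\Phi(-4\sqrt2)$.

In both cases $\mathrm{err}_l$ is at least an absolute constant times $\nu$. This proves (11). ∎

### A.7 The Range of the Class Separation

*Proof of Theorem 3.4.* On a balanced regular graph, $P$ is symmetric and $\gamma_l=\langle z,P^ly\rangle$, where the inner product is normalized so that $\|y\|=\|z\|=1$. Expanding in an orthonormal eigenbasis gives
$$(\gamma,\gamma_l)=\sum_jc_j(\lambda_j,\lambda_j^l),\qquad|\lambda_j|\le1,\qquad\sum_j|c_j|\le1,$$
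where the last bound is Cauchy–Schwarz. The stated convex hull is symmetric and contains the origin, so it contains this pair.

Conversely, take two states of equal mass with opposite labels $y$, switching probability $(1-\lambda)/2$, and $z=\pm y$. This template gives $\pm(\lambda,\lambda^l)$. Disjoint unions give all rational convex combinations, and Lemma A.1 approximates them by graphs.

For odd $l\ge3$, consider the tangent to $\lambda^l$ at $\gamma\ge0$. By convexity it lies below the curve on $[0,1]$. Its value at $-1$ is $-(l-1)\gamma^l-l\gamma^{l-1}$, which is at most $-1$ by hypothesis. By concavity it then lies below the curve on $[-1,0]$ too. The whole hull lies above this tangent, so $\gamma_l\ge\gamma^l$.

For even $l$, the hull is $[-1,1]^2$. Any $\gamma$ can therefore be approached with $\gamma_l\to1$ and $d\to\infty$, and Lemma 3.1 gives $\mathbb E[A_l]\to1$. Doing this for $-\gamma$ and negating $z$ gives $\mathbb E[A_l]\to0$. ∎

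### A.8 The Depth at Which the Guarantee Vanishes

*Proof of Theorem 3.5.* Suppose $\tau\le\log l$. Every admissible graph has $\gamma\ge1-2\delta\ge1-(\log l)/l$. Since $(2l-1)(1-(\log l)/l)^l\to2$, the condition of Theorem 3.4 holds for large $l$. Lemma 3.1 then gives $\mathbb E[A_l]\ge(1-2\delta)^l-\eta$, which proves the lower bound.

For the other claims, we attach to each class a small set that carries the opposite label and releases it slowly. Let $1\le w\le l/2$, and let $m$ be rational with $32we^{-w}<m\le1/2$. Take states $B^\pm$ of mass $(1-m)/2$ each and $T^\pm$ of mass $m/2$ each, with $y$ given by the superscript. The off-diagonal transitions are
$$Q(B^\pm,B^\mp)=p=\frac w{2l},\qquad Q(T^\pm,B^\mp)=r=\frac1{4l},\qquad Q(B^\mp,T^\pm)=q=\frac{rm}{1-m}.$$
This chain is reversible, and $rm\le q\le r$.

Let $b_j$ and $c_j$ be the values of $Q^jy$ at $B^+$ and $T^+$. By symmetry, the values at $B^-$ and $T^-$ are $-b_j$ and $-c_j$. For $j\le l$ we have $c_j\ge1-2rj\ge1/2$. Also
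$$b_0=1,\qquad b_{j+1}=\alpha b_j-qc_j,\qquad\alpha=1-2p-q\in(0,1).$$
Since $\alpha^l\le e^{-w}\le1/2$ and $1-\alpha\le2w/l$,
$$b_l\le\alpha^l-\frac q2\cdot\frac{1-\alpha^l}{1-\alpha}\le e^{-w}-\frac m{32w}<0.$$

*The range $2\le\tau\le\log l$.* Take $z=y$ and $w=\tau-1$. If $32we^{-w}\ge1/2$, the claimed upper bound exceeds $1$ and there is nothing to prove. Otherwise, $\delta(Q)\le p+r<\delta$ and $g_Q(B^+)<g_Q(B^-)$. Lemma A.1(ii) gives
$$\limsup_{d\to\infty}(1-\mathcal E_d)\le1-(1-m)^2\le2m.$$
Letting $m\downarrow32we^{-w}$ bounds the left side by $64we^{-w}\le180\,\tau e^{-\tau}$.

*The range $\tau\ge\log l+\log\log l+8$.* Take $m=1/l$ and $w=\log l+\log\log l+5$, which are admissible for large $l$. Put $z=y$ on $B^\pm$ and $z=-y$ on $T^\pm$. Then
$$\delta(Q)\le p+r+m=\frac{w+5/2}{2l}<\delta.$$
The function $Q^ly$ is negative on both future positive states, $B^+$ and $T^-$, and positive on the other two. Lemma A.1(ii) gives $\mathcal E_d(l,\delta)\to1$. ∎
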